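# ON THE IDENTIFIABILITY OF HIDDEN MARKOV CHAINS FROM TWO OBSERVERS WITH UNKNOWN NOISE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hidden Markov models assume that observation errors are independent over time. When the errors have unknown memory, one observer cannot identify the hidden chain. We show that two can, provided they are independent given the chain and each observer's readings at any one or two times depend on the chain only through the states at those times.

Among models with at most $N$ states whose noise memory fades, at any rate, two observers with rank-$N$ observation matrices identify every irreducible, aperiodic, non-singular transition matrix. For $N\ge5$ and almost all parameters, even two binary observers suffice. For $N\ge3$ and almost every transition matrix, four consecutive observations suffice without fading, under rank conditions on single readings and pairs. No fixed number of observations works for every non-singular matrix.

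***Index Terms*—** Hidden Markov Models, Multiple Observers, Identifiability, Correlated Noise

## 1. INTRODUCTION

A network operator sees an attack through its own background traffic. That traffic has dynamics of its own, and they may last longer than those of the attack. A Hidden Markov Model (HMM) fitted to such data attributes all temporal dependence to the hidden chain, and so confuses the two.

Nguyen and Roughan [1] proposed that pooling observers can identify a chain that no observer identifies alone (see also [2]). Their observers are memoryless, as in the standard theory [3–6]. In that setting, one observer with distinct output distributions already identifies any ergodic non-singular chain [6]. For such chains, pooling is needed only to break ties between states.

With noise memory, pooling becomes essential. Official statisticians link a survey to a register for this reason, and fit parametric models for the error dependence within each source [7, 8]. The closest identifiability theorems also restrict the noise. They take state and observation to be jointly first-order Markov [9, 10], or the noise to be additive [11, 12]. Three full-rank observers avoid such restrictions, because Kruskal's theorem [13] applies at a single instant. Two observers at a single instant are not enough [14].

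In this paper we show that the Markov property can replace the third observer. The noise may be non-additive, non-Markov and slower than the chain. Under the assumptions of Section 2, and among models with at most $N$ states, we prove the following.

- If memory fades and both observation matrices have rank $N$, then **every** irreducible, aperiodic, non-singular transition matrix is identifiable (Theorem 1).
- If memory fades and $N\ge5$, the transition and observation matrices are identifiable for almost all values, even with binary outputs (Theorem 2).
- If $N\ge3$ and the one- and two-time observation kernels have full row rank, four consecutive observations identify almost every transition matrix, even if memory never fades (Theorem 3).

To our knowledge, these are the first identifiability results for two observers with non-additive noise of unspecified serial dependence. Section 5 gives examples that mark their limits.

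## 2. HIDDEN MARKOV MODELS WITH NOISE MEMORY

Let $q=(q_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $N$ states, with transition matrix $A=(a_{ik})$ and marginal distribution $\pi>0$. Observer $j\in\{1,2\}$ records a process $O^{(j)}$ on a finite alphabet. A *model* satisfies two conditions.

- **Independence.** $O^{(1)}$ and $O^{(2)}$ are independent given the whole path $q$.
- **Locality.** There are stochastic matrices $B^{(j)}$ and $K^{(j)}_t$, $t\ge1$, such that for all $s$,
$$\mathbb P(O^{(j)}_s=v\mid q)=B^{(j)}(q_s;v),$$
$$\mathbb P(O^{(j)}_s=v,\,O^{(j)}_{s+t}=v'\mid q)=K^{(j)}_t(q_s,q_{s+t};v,v').$$

The model has *fading memory* if $K_t^{(j)}\to B^{(j)}\otimes B^{(j)}$ as $t\to\infty$. No rate is required. The memoryless model of [1] has equality for all $t$.

The main example is $O_t^{(j)}=\phi_j(q_t,\xi_t^{(j)})$, where the $\phi_j$ are arbitrary and $q,\xi^{(1)},\xi^{(2)}$ are independent stationary processes. Its memory fades whenever each $\xi^{(j)}$ is mixing.

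A *rival* is any other model with at most $N$ states, and we mark its quantities with tildes. We impose no rank or ergodicity conditions on rivals. A parameter is *identifiable* if every rival with the same observation law has $N$ states and, after a permutation of states, the same value of that parameter.

A *window* is a set $S$ of at most two times. Let $H_S$ be the space of real random variables that are functions of $q_S$, with inner product $\mathbb E[fg]$. Let $E_{SS'}:H_{S'}\to H_S$ be conditional expectation, so that $E_{SS'}^*=E_{S'S}$. By locality, $K_S^{(j)}x=\mathbb E[x(O_S^{(j)})\mid q]$ belongs to $H_S$. By independence,
$$\mathbb E\big[x(O^{(1)}_S)\,y(O^{(2)}_{S'})\big]=\big\langle K_S^{(1)}x,\;E_{SS'}K^{(2)}_{S'}y\big\rangle. \tag{1}$$
Call $S$ *full* if $\dim H_S=N^{|S|}$ and both maps $K^{(j)}_S$ are onto.

The following lemma removes the noise from (1). Its first step is the uniqueness of rank factorisations, a standard tool for HMMs since [15].

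**Lemma 1.** *Suppose a rival has the same moments (1) for all $S,S'$ in a family of full windows. Then there are unique bijective isometries $U_S:H_S\to\tilde H_S$ and self-adjoint operators $D_S$ on $H_S$ with*
$$\tilde K_S^{(1)}=U_Se^{-D_S}K_S^{(1)},\qquad \tilde K_S^{(2)}=U_Se^{D_S}K_S^{(2)}. \tag{2}$$
*They satisfy*
$$\tilde E_{SS'}U_{S'}=U_SE_{SS'},\qquad E_{SS'}D_{S'}=D_SE_{SS'}. \tag{3}$$

*Proof.* For $S'=S$, the bilinear form (1) has rank $N^{|S|}\ge\dim\tilde H_S$. Hence $\dim\tilde H_S=N^{|S|}$ and both $\tilde K_S^{(j)}$ are onto. The kernels of $K_S^{(j)}$ and $\tilde K_S^{(j)}$ both equal the corresponding null space of the form. So $\tilde K_S^{(2)}=L_SK_S^{(2)}$ for a unique invertible $L_S$, and equality of the forms gives $\tilde K_S^{(1)}=(L_S^*)^{-1}K_S^{(1)}$. The polar decomposition $L_S=U_Se^{D_S}$ gives (2).

For general $S'$, (1) now gives $\tilde E_{SS'}L_{S'}=L_SE_{SS'}$. Exchanging $S,S'$ and taking adjoints gives $L_S^*\tilde E_{SS'}=E_{SS'}L_{S'}^*$. Therefore
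$$L_S^*L_SE_{SS'}=E_{SS'}L_{S'}^*L_{S'}.$$
Apply a polynomial that agrees with $\frac12\log$ on both spectra. This yields the second identity in (3), and the first follows. □

By uniqueness, these operators do not change when $S$ is translated. Write $U,D$ for a single time and $U_t,D_t$ for two times at distance $t$.

Identify $H_{\{s\}}$ with $V=\mathbb R^N$, where $\langle f,g\rangle=\sum_i\pi_if_ig_i$. Then $E_{\{0\}\{1\}}=A$ and $E_{\{1\}\{0\}}=A^*$. If single times are full, applying (3) to them and to the empty window gives
$$U\mathbf 1=\mathbf 1,\quad \tilde AU=UA,\quad D\mathbf 1=0,\quad [D,A]=[D,A^*]=0. \tag{4}$$

## 3. SINGLE OBSERVER WITH NOISE MEMORY

One observer cannot identify $A$. Suppose $A$ is irreducible and aperiodic and memory fades. Then the law of $(O^{(1)}_0,O^{(1)}_t)$ tends to the product of its marginals. So the same process is also a valid fading-memory observer of any chain drawn independently of it.

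Requiring rivals to have full-rank observation matrices does not remove the problem. Let $q$ and $\xi$ be independent ergodic Markov chains on $\{\pm1\}$ with non-zero means, and observe $q_t\xi_t$. Either chain can be called the signal and the other the noise. In both descriptions the observation matrix has rank two.

## 4. TWO-OBSERVER HMM

### 4.1. Full-rank observers

Equation (4) shows that $A$ and $\tilde A$ are orthogonally similar. We need to show that $U$ is a permutation, and we do so by proving that it preserves pointwise multiplication.

Give $V\otimes V$ the product inner product, and take adjoints with respect to it. For an operator $X$ on $V\otimes V$ and $h\in V$, define operators $X[h]$ and $X\{h\}$ on $V$ by
$$\langle g,X[h]f\rangle=\langle g\otimes h,X(f\otimes\mathbf 1)\rangle,\qquad \langle g,X\{h\}f\rangle=\langle h\otimes g,X(\mathbf 1\otimes f)\rangle .$$

**Lemma 2.** *Let $A$ be non-singular. Let $G_t$, $t\ge t_0$, be operators on $V\otimes V$ that tend to zero, annihilate all $f\otimes\mathbf 1$ and $\mathbf 1\otimes f$, and satisfy*
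$$G_{t+1}=(I\otimes A)^{-1}G_t(I\otimes A)=(A^*\otimes I)^{-1}G_t(A^*\otimes I). \tag{5}$$
*Then either all $G_t$ vanish, or none does and a subsequence of $G_t/\|G_t\|$ converges to some $\Gamma\ne0$ such that, for every $h$:*

1. *$\Gamma[h]=\Gamma\{h\}=0$; and*
2. *$\Gamma$, $\Gamma^*[h]$ and $\Gamma^*\{h\}$ are nilpotent.*

*Proof.* By (5), the $G_t$ are mutually similar, and
$$G_{t+1}^*[h]=A\,G_t^*[h]\,A^{-1},\qquad G^*_{t+1}\{h\}=A^*\,G_t^*\{h\}\,(A^*)^{-1}.$$
Mutually similar matrices that tend to zero are nilpotent, since their characteristic polynomial is constant. So $G_t$, $G_t^*[h]$ and $G_t^*\{h\}$ are nilpotent. Nilpotency and property 1 survive scaling and limits, and $\Gamma$ exists by compactness. □

We will use repeatedly that a nilpotent operator which is self-adjoint or skew-adjoint is zero.

**Theorem 1.** *Consider models and rivals with fading memory. The matrix $A$ is identifiable if*

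1. *$A$ is irreducible, aperiodic and non-singular; and*
2. *$B^{(1)}$ and $B^{(2)}$ have rank $N$.*

*If, in addition, no complex right eigenvector of $A$ has entries summing to zero, then $(A,B^{(1)},B^{(2)})$ is identifiable.*

*Proof.* **Step 1: long windows.** Single times are full by Condition 2. For large $t$, we have $A^t>0$, and $K_t^{(j)}$ has rank $N^2$ by fading. So all pairs at distance $t\ge t_0$ are full, for some $t_0$. Apply Lemma 1 to a rival with the same law. The rival has $N$ states and $\tilde A^t>0$ for $t\ge t_0$.

Let $M_f$ denote multiplication by $f$ on $V$. It is self-adjoint, and $M_f\mathbf 1=f$. Identify $H_{\{s,s+t\}}$ with $V\otimes V$. Its inner product is then $\langle\,\cdot\,,W_t\,\cdot\,\rangle$, where $W_t$ multiplies by $(A^t)_{ik}/\pi_k$. For an orthonormal basis $(e_a)$ of $V$,
$$W_t=\sum_aM_{A^te_a}\otimes M_{e_a}=\sum_aM_{e_a}\otimes M_{A^{*t}e_a}. \tag{6}$$
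Both $W_t$ and $\tilde W_t$ tend to $I$.

By (2) and fading, $U_te^{D_t}\to Ue^D\otimes Ue^D$. The polar decomposition is continuous in the invertible map and in the inner products. Hence
$$U_t\to U\otimes U,\qquad D_t\to D^+:=D\otimes I+I\otimes D. \tag{7}$$

By the Markov property, the conditional expectations onto the window $\{0,t\}$ from $\{0,t+1\}$, $\{-1,t\}$, $\{0\}$ and $\{t\}$ are, respectively,
$$I\otimes A,\qquad A^*\otimes I,\qquad f\mapsto f\otimes\mathbf 1,\qquad f\mapsto\mathbf 1\otimes f. \tag{8}$$

**Step 2: $U$ is a permutation.** Identify $\tilde V$ with $V$ through $U$. By (4), the two models now share the inner product, the vector $\mathbf 1$ and the operator $A$. Their multiplications may still differ. Put $\Delta_f=M_f-\tilde M_f$, which is self-adjoint and annihilates $\mathbf 1$. From (6),
$$W_t-\tilde W_t=\sum_a\Delta_{A^te_a}\otimes M_{e_a}+\sum_a\tilde M_{e_a}\otimes\Delta_{A^{*t}e_a}. \tag{9}$$
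Consequently,
$$(W_t-\tilde W_t)[h]=\Delta_{A^th},\qquad (W_t-\tilde W_t)\{h\}=\Delta_{A^{*t}h}. \tag{10}$$

By (3), (7) and (8), the operators $G_t=U_t-I$ satisfy the hypotheses of Lemma 2. Suppose they are non-zero. Put $\delta_t=\|G_t\|$ and pass to the subsequence given by the lemma.

Since $U_t$ is an isometry, $U_t^*\tilde W_tU_t=W_t$. As $\tilde W_t\to I$, this gives
$$(W_t-\tilde W_t)/\delta_t\to\Gamma+\Gamma^*.$$
By (10), $\Delta_{A^th}/\delta_t\to\Gamma^*[h]$. The limit is self-adjoint and nilpotent, so it is zero. Likewise $\Delta_{A^{*t}h}/\delta_t\to0$. Now (9) gives $\Gamma+\Gamma^*=0$. Thus $\Gamma$ is skew-adjoint and nilpotent, contradicting $\Gamma\neq0$.

Hence $G_t=0$ and $W_t=\tilde W_t$. By (10) and the invertibility of $A$, every $\Delta_f$ vanishes. So $U$ is an automorphism of the algebra $\mathbb R^N$, which means it is a permutation. Since $\tilde AU=UA$, the first claim follows.

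**Step 3: $D=0$ under the eigenvector condition.** Relabel the rival so that $U=I$, and now put $G_t=D_t-D^+$. By (3), (4), (7) and (8), Lemma 2 applies again. Self-adjointness of $D_t$ on $H_{\{0,t\}}$ means $W_tD_t=D_t^*W_t$, that is,
$$X_t:=[D^+,W_t]=W_tG_t-G_t^*W_t. \tag{11}$$
From (6),
$$X_t=\sum_a[D,M_{A^te_a}]\otimes M_{e_a}+\sum_aM_{e_a}\otimes[D,M_{A^{*t}e_a}]. \tag{12}$$
Since $[D,M_f]\mathbf 1=Df$, it follows that
$$X_t[h]=[D,M_{A^th}]+M_{A^tDh},\qquad X_t\{h\}=[D,M_{A^{*t}h}]+M_{A^{*t}Dh}. \tag{13}$$
In each sum, the first term is skew-adjoint and the second is self-adjoint.

Suppose $G_t\ne0$, and take $\delta_t$ and the subsequence as before. By (11), $X_t/\delta_t\to\Gamma-\Gamma^*$. So $X_t[h]/\delta_t$ tends to the nilpotent operator $-\Gamma^*[h]$.

Taking self-adjoint parts in (13) shows that $A^tD/\delta_t$ converges to some $\Theta$. Taking traces shows that the entries of $\Theta h$ sum to zero for every $h$. Since $\Theta$ commutes with $A$, its complexified range is either zero or contains an eigenvector of $A$. The eigenvector condition therefore forces $\Theta=0$. Taking adjoints gives $A^{*t}D/\delta_t\to0$ as well.

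The two commutators in (13), divided by $\delta_t$, now have skew-adjoint nilpotent limits. These limits are zero, so (12) gives $\Gamma=\Gamma^*$. This again contradicts $\Gamma\ne0$.

Hence $G_t=0$ and $X_t=0$. By (13), $A^tD=0$, so $D=0$. Equation (2) gives $\tilde B^{(j)}=B^{(j)}$. □

Note that $A$ need not be positive, reversible or diagonalisable. The proof uses only joint laws of at most four readings, two from each observer.

### 4.2. Observers with small alphabets

When an observer has fewer than $N$ symbols, no non-empty window is full. We instead fix two readings of one observer and slide a reading of the other between them. The unknown kernel stays fixed as the middle reading moves.

For an invertible $R$ and $f\in\mathbb C^N$, write $\hat f=R^{-1}\operatorname{diag}(f)R$. Given $b\in\mathbb C^N$, put
$$\omega_{ae}(f)=\hat b_{ae}\hat f_{ea}-\hat f_{ae}\hat b_{ea}.$$
Products of vectors are entrywise.

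**Lemma 3.** *Let $N\ge5$. For $(R,b,c)$ in a non-empty Zariski-open set, the only solutions $s,d\in\mathbb C^N$ of*
$$\omega_{ae}(bc)(s_a-s_e)+\omega_{ae}(c)(d_a-d_e)=0\qquad(a\ne e) \tag{14}$$
*are pairs of constant vectors.*

*Proof.* It suffices to find one triple for which the six equations on $\{1,2,3,4\}$ have rank six. By symmetry, the same then holds generically for every set of four indices.

Take $R=I+\epsilon H$, where $H$ has zero diagonal. For $a\ne e$,
$$\hat f_{ae}=\epsilon(f_a-f_e)H_{ae}-\epsilon^2\sum_i(f_i-f_e)H_{ai}H_{ie}+O(\epsilon^3).$$
Therefore $\omega_{ae}(f)=\epsilon^3\sum_i\tau_{aei}\,\gamma_{aei}(f)+O(\epsilon^4)$, where
$$\tau_{aei}=H_{ae}H_{ei}H_{ia}+H_{ea}H_{ai}H_{ie},$$
$$\gamma_{aei}(f)=(b_e-b_a)(f_i-f_a)-(f_e-f_a)(b_i-b_a).$$

Set $H_{a5}=H_{5a}=z$ for $a\le4$. Set $H_{ae}=1$ for distinct $a,e\le4$, except that $H_{21}=-1$ and $H_{13}=0$. All other entries are zero. Then $\tau_{123}=1$ and $\tau_{124}=\tau_{125}=0$. For each of the other five pairs, $\tau_{ae5}$ is a non-zero multiple of $z^2$, and the remaining $\tau_{aei}$ do not involve $z$.

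Choose $b=(1,2,1,-1,0,\dots)$ and $c=(1,1,0,1,0,\dots)$. Rescale each equation, and let $\epsilon\to0$ and then $z\to\infty$. The equations for the pairs $12,13,23,14,24,34$ become
$$s_1+d_1=s_2+d_2,\qquad s_1+d_1=s_3+d_3,\qquad 2s_2+d_2=2s_3+d_3,$$
$$d_1=d_4,\qquad d_2=d_4,\qquad s_3-d_3=s_4-d_4.$$
These force $s_1=\dots=s_4$ and $d_1=\dots=d_4$. So the rank is six for large $z$ and sufficiently small $\epsilon\neq0$. □

**Theorem 2.** *Consider models and rivals with fading memory. Let $N\ge5$, and let each alphabet have at least two symbols. Outside a Lebesgue-null set of triples $(A,B^{(1)},B^{(2)})$, the triple is identifiable, whatever the kernels $K_t^{(j)}$.*

*Proof.* Let $b$ and $c$ be the first columns of $B^{(1)}$ and $B^{(2)}$. Write $A=R\Lambda R^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_a)$, where $\lambda_1=1$ and the first column of $R$ is $\mathbf 1$. Put $P=\hat b$ and $Q=\hat c$. We assume that:

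- the $\lambda_a$ are distinct and non-zero, and the ratios $\lambda_a/\lambda_e$ for $a\ne e$ are distinct;
- $P$ and $Q$ have no zero entries, and $b$ has distinct entries; and
- the conclusion of Lemma 3 holds.

Scaling the rows of $R$ does not change $\hat f$, so normalising its first column costs nothing. These conditions therefore hold on a non-empty Zariski-open set of $(R,\Lambda,b,c)$. The map to $(A,b,c)$ is dominant onto the affine space defined by $A\mathbf 1=\mathbf 1$. Hence the exceptions lie in a proper algebraic subset, which is null.

Let $x_t$ and $y_t$ indicate that observers 1 and 2, respectively, output their first symbol at time $t$. The first row of $R^{-1}$ is $\pi$, so $\mathbb Ex_0=P_{11}$, $\mathbb Ey_0=Q_{11}$, and
$$\mathbb E[x_0y_t]=\sum_aP_{1a}Q_{a1}\lambda_a^t\qquad(t\ge0).$$
In a rival with the same law, this sequence obeys the recurrence given by the characteristic polynomial of $\tilde A$. So the rival has $N$ states and the same eigenvalues. Define $\tilde R,\tilde P,\tilde Q$ in the same way. Using also $\mathbb E[y_0x_t]$, both models give the same values to
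$$P_{11},\quad Q_{11},\quad P_{1a}Q_{a1},\quad Q_{1a}P_{a1}. \tag{15}$$

Let $\kappa_t$ be the column of $K_t^{(1)}$ for which $\mathbb E[x_0x_t\mid q]=\kappa_t(q_0,q_t)$. For $0\le u\le t$,
$$\mathbb E[x_0y_ux_t]=\sum_{a,e}\kappa_t^{ae}Q_{ae}\lambda_e^t\Big(\frac{\lambda_a}{\lambda_e}\Big)^u,\qquad \kappa_t^{ae}=\sum_{i,k}\pi_iR_{ia}\,\kappa_t(i,k)\,(R^{-1})_{ek}.$$
Fix $t\ge N^2$ and vary $u$. A Vandermonde system then determines $\kappa_t^{ae}Q_{ae}$ exactly for each $a\ne e$. By fading, $\kappa_t^{ae}\to P_{1a}P_{e1}$. The same argument applies with the observers exchanged. So both models also give the same values to
$$P_{1a}Q_{ae}P_{e1},\quad Q_{1a}P_{ae}Q_{e1}\qquad(a\ne e). \tag{16}$$

Rescale columns $2,\dots,N$ of $\tilde R$ so that $\tilde P_{a1}=P_{a1}$, and put $s_a=\tilde P_{1a}/P_{1a}\ne0$. By (15) and (16), $\tilde P_{ae}=P_{ae}s_e$ and $\tilde Q_{ae}=Q_{ae}/s_a$ for $a\ne e$. Thus, for some vectors $\alpha,\beta$,
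$$\tilde P=(P+\operatorname{diag}\alpha)\operatorname{diag}(s),\qquad \tilde Q=\operatorname{diag}(s)^{-1}(Q+\operatorname{diag}\beta),$$
with $s_1=1$ and $\alpha_1=\beta_1=0$.

The matrices $\tilde P$ and $\tilde Q$ commute, and $PQ=QP=\widehat{bc}$. Put $d_a=s_a\alpha_a$. For $a\ne e$, entry $(a,e)$ of the commutation relation reads
$$(s_a-s_e)(PQ)_{ae}+(d_a-d_e)Q_{ae}+(s_a\beta_e-s_e\beta_a)P_{ae}=0. \tag{17}$$
Entry $(e,a)$ has the same three coefficients with their signs reversed. Eliminating the third coefficient between the two equations gives (14). Hence $s=\mathbf 1$ and $\alpha=0$, and then (17) gives $\beta=0$.

So $\tilde P=P$ and $\tilde Q=Q$. The matrix $\Pi=\tilde RR^{-1}$ fixes $\mathbf 1$ and conjugates $\operatorname{diag}(b)$ to a diagonal matrix. As $b$ has distinct entries, $\Pi$ is a permutation, and it carries $(A,b,c)$ to $(\tilde A,\tilde b,\tilde c)$.

Finally, the vectors $A^tc$ span $V$, because the $\lambda_a$ are distinct and $Q_{a1}\ne0$. Any other column $f$ of $B^{(1)}$ is therefore determined by the observable moments $\langle f,A^tc\rangle$. The same holds for $B^{(2)}$. □

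### 4.3. Four consecutive observations

Theorems 1 and 2 use arbitrarily long lags. The next result needs only four times, and it allows errors that persist forever.

**Theorem 3.** *Let $N\ge3$. For all $A$ outside a Lebesgue-null set, the following holds. If both $B^{(j)}$ have rank $N$, and both $K_t^{(j)}$ have rank $N^2$ for $t=1,2,3$, then $A$ is identifiable from the law of the observations at times $0,1,2,3$. Neither the model nor its rivals need have fading memory.*

*Proof.* Assume $A>0$, and abbreviate the window $\{0,s\}$ to $0s$. For $s=2,3$, let $T_s=E_{01,0s}E_{0s,01}$. These self-adjoint operators on $H_{01}$ fix the functions of $q_0$ and commute with multiplication by them. So they preserve each space
$$F_i=\Big\{\mathbf 1_i\otimes g:\ \sum_ka_{ik}g_k=0\Big\},$$
where $\mathbf 1_i$ is the indicator of state $i$. The sum of the $F_i$ is the orthogonal complement of the functions of $q_0$.

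We claim that, for almost every $A$, the pair $T_2,T_3$ generates all operators on each $F_i$, and the traces of $T_2$ on the $F_i$ are distinct. Identify $F_i$ with $\mathbb R^N/\mathbb R\mathbf 1$. Then $T_s$ acts as
$$A^{s-1}\operatorname{diag}\big((A^s)_{i\cdot}\big)^{-1}(A^{s-1})^{\mathsf T}\operatorname{diag}(A_{i\cdot}).$$
This is rational in $A$, and the claimed properties are Zariski-open. One example therefore suffices.

Take a non-uniform $\pi$ and $A=\mathbf 1\pi+\epsilon C$, where $C\mathbf 1=0$ and $\pi C=0$. Represent the quotient by $V_0=\mathbf 1^\perp$, and put $r_i(k)=C_{ik}/\pi_k$. Expansion gives
$$\epsilon^{-2(s-1)}T_s|_{F_i}=C^{s-1}(C^*)^{s-1}(I+\epsilon M_{r_i})+O(\epsilon^2).$$
For $s=2$, the trace is $\operatorname{tr}(CC^*)+\epsilon(Cp)_i+O(\epsilon^2)$, where $p_k=(CC^*)_{kk}/\pi_k$.

On $V_0$ take $C=YZ$, where $Y$ is self-adjoint and close to $I$ with distinct eigenvalues, and $Z$ is a generic rotation. Then $p$ does not depend on $Z$ and is close to the non-constant vector $(1/\pi_k-1)_k$. So $Cp$ has distinct entries. Also $CC^*=Y^2$, while $C^2(C^*)^2=YZY^2Z^*Y$ has no zero entry in the eigenbasis of $Y$. These two operators generate all operators on $V_0$. A small $\epsilon>0$ proves the claim.

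The $F_i$ are thus irreducible and pairwise non-isomorphic under $(T_2,T_3)$. They are therefore the only invariant subspaces of dimension $N-1$ in their sum.

All windows in $\{0,1,2,3\}$ are full, so Lemma 1 applies to any rival with the same law at these times. In particular, the rival has $N$ states and $\tilde A>0$. By (3), after relabelling the rival, $U_1F_i=\tilde F_i$.

Time reversal is a smooth involution on positive transition matrices, so it preserves null sets. For almost every $A$, the same argument shows that $U_1$ maps each space
$$F_k'=\Big\{h\otimes\mathbf 1_k:\ \sum_l\pi_lh_la_{lk}=0\Big\}$$
onto one of the corresponding spaces of the rival.

An element $h\otimes\mathbf 1_k$ of $F_k'$ is orthogonal to $F_i$ exactly when $h_i=0$. Its conditional expectation given $q_0$ is $(h_la_{lk})_l$. Hence the image of $F_k'\cap F_i^\perp$ in $V$ is $\{f\in V_0:f_i=0\}$, whatever $k$ is.

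By (3), $U$ maps this space onto its counterpart in the rival. Taking orthogonal complements in $V_0$,
$$U(\mathbf 1_i-\pi_i\mathbf 1)=\theta_i(\mathbf 1_i-\tilde\pi_i\mathbf 1).$$
Summing over $i$ shows that all $\theta_i$ equal some $\theta$. Taking inner products gives $\pi_i\pi_l=\theta^2\tilde\pi_i\tilde\pi_l$ for $i\ne l$. Since $N\ge3$, this forces $\pi=|\theta|\tilde\pi$. So $\tilde\pi=\pi$ and $U=\pm I$ on $V_0$. Now (4) gives $\tilde A=A$. □

## 5. EVALUATION

We test the hypotheses on three exact examples.

**Singular transitions.** Let $(x_t,y_t)$ be i.i.d., with a non-singular $N\times N$ probability table whose marginals are not permutations of one another. Either $x$ or $y$ can serve as the hidden chain, and all observation matrices have rank $N$. The two transition matrices differ, so non-singularity cannot be dropped from Theorem 1.

**The eigenvector condition.** Let $0<|\lambda|<1$ and $0<c<(1-|\lambda|)/(1+|\lambda|)$. Define a stationary Markov chain on $\{\pm1\}^2$ whose step $(x,y)\to(x',y')$ obeys
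$$\mathbb E[x'\mid x,y]=\lambda x,\qquad \mathbb E[y'\mid x,y,x']=cx'+\lambda(y-cx).$$
The process $x$ is a symmetric two-state chain whose steps do not depend on $y$. Conditioning on its whole path and iterating the second relation gives
$$\mathbb E[y_s\mid x]=cx_s,\qquad \mathbb E[y_sy_{s+t}\mid x]=c^2x_sx_{s+t}+(1-c^2)\lambda^t.$$
So $y$ is a rank-two observer of $x$ with fading memory.

We also have $\mathbb E[y'\mid x,y]=\lambda y$ and $\mathbb E[x'y'\mid x,y]=c+\lambda^2(xy-c)$. The joint law is therefore symmetric in $x$ and $y$. The two observers identify $A$, but cannot tell which of them is the noiseless one.

For $N=2$, the symmetric chains are exactly those that fail the eigenvector condition. They play the part of the Gaussian exception in Reiersøl's theorem [16]. The example was suggested by their role as fermionic analogues of Gaussian processes [17].

**Finite records.** In Theorem 3, "almost every" cannot be replaced by "every non-singular", however many consecutive observations are allowed.

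**Proposition 1.** *There are positive non-singular $24\times24$ transition matrices $A,\tilde A$, not related by a permutation, with the following property. For every $n\ge2$, some memoryless model with matrix $A$ and some fading-memory model with matrix $\tilde A$ have the same law on $n$ consecutive times. All their observation matrices are invertible.*

*Proof.* Atserias et al. [18] construct two non-isomorphic 9-regular graphs on $N=24$ vertices that are *quantum isomorphic*. This means that there are orthogonal projections $u_{ij}$ on some $\mathbb C^d$ such that:

- $\sum_iu_{ij}=\sum_ju_{ij}=I$; and
- $u_{ij}u_{i'j'}=0$ unless $(i,i')$ in the first graph and $(j,j')$ in the second stand in the same relation (equal, adjacent, or neither).

Add $10I+J$ to each adjacency matrix, where $J$ is the all-ones matrix, and divide by 43. This gives $A$ and $\tilde A$, both positive definite. Let $\Omega$ and $\tilde\Omega$ be the diagonal matrices of probabilities of state sequences of length $n$.

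Let $\iota$ range over the maps $\mathbb R^{N^{k-1}}\to\mathbb R^{N^k}$, $1\le k\le n$, that insert a dummy variable. For $0\le k\le n$, form the block matrix whose $(j,i)$ block is $u_{i_1j_1}\cdots u_{i_kj_k}$. Each is a product of unitaries. By the first property, these matrices intertwine all $\iota\otimes I$ and $\iota^{\mathsf T}\otimes I$. By the second, the one with $k=n$ intertwines $\Omega\otimes I$ with $\tilde\Omega\otimes I$.

The real quiver representations $(\iota,\iota^{\mathsf T},\Omega)$ and $(\iota,\iota^{\mathsf T},\tilde\Omega)$ thus become isomorphic after taking $2d$ copies of each. By the Krull–Schmidt theorem, they are isomorphic. Let $(L_k)_{k\le n}$ be an isomorphism, scaled so that $L_0=1$. The matrices $L_k^{-\mathsf T}$ also intertwine the maps $\iota$.

Give both memoryless observers the matrix $B=(J+\epsilon(NI-J))/N$. Their joint probability table is
$$(B^{\otimes n})^{\mathsf T}\,\Omega\,B^{\otimes n}=(L_n^{-\mathsf T}B^{\otimes n})^{\mathsf T}\,\tilde\Omega\,(L_nB^{\otimes n}).$$
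It remains to realise $L_nB^{\otimes n}$ by an observer. The same construction applies to $L_n^{-\mathsf T}B^{\otimes n}$.

Put $\eta_k=L_k(NI-J)^{\otimes k}$. Summing $\eta_k$ over any one output coordinate gives zero, and
$$(L_nB^{\otimes n})(i;v)=N^{-n}\sum_{S\subseteq\{1,\dots,n\}}\epsilon^{|S|}\eta_{|S|}(i_S;v_S). \tag{18}$$
Let $\xi_1,\dots,\xi_n$ be random maps from states to symbols, whose density relative to the uniform law is
$$\sum_S\epsilon^{|S|}\sum_{i_S}\eta_{|S|}\big(i_S;(\xi_t(i_t))_{t\in S}\big).$$
This is positive for small $\epsilon>0$. The vanishing sums show that it is a probability density and that $\mathbb P(\xi_t(i_t)=v_t\text{ for all }t)$ equals (18). They also show that the first $n-1$ and last $n-1$ maps have the same law.

So $\xi$ extends to a stationary Markov chain of order $n-1$ with positive transition probabilities, which is mixing. The required observer is $O_t=\xi_t(\tilde q_t)$, and its observation matrix $L_1B$ is invertible. □

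## 6. CONCLUSION AND FUTURE WORK

When observation noise has unknown memory, one observer cannot identify a hidden Markov chain. Two conditionally independent, local, full-rank observers with fading memory identify every ergodic non-singular chain. For at least five states and almost all parameters, two binary observers are enough.

Several questions remain. We have not derived rates of estimation. Theorem 2 leaves open $N=3,4$, as well as structured parameters such as the tied states of the attack model in [1]. We also do not know whether, for non-singular chains under full-rank conditions, quantum isomorphism is the only obstruction to identification from finite records.
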